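# Stratifying Job Seekers on Noisy Expectations: Sharp Lower Bounds, Least Favorable Populations, and Robust Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépon, Frot and Gaillac (2026) sort job seekers into bias groups by predicting the gap between a reported reemployment probability and the realized outcome, using the report itself as a predictor. We ask how much true heterogeneity any such method can certify when reports are noisy. The noise is unbiased, independent of the outcome given the respondent's type, and of variance at most $v$. Assuming that reemployment rates are nondecreasing in the report given covariates, we characterize the sharp lower bound on every criterion that increases in the convex order, including their $K$-group criterion. Under the same assumption, we find the score with the best guarantee and the exact noise variance at which pessimists can disappear. If the measured bias also rises with the report and $v$ is unrestricted, the report certifies no heterogeneity beyond the covariates. Without covariates, and under monotonicity, smoothness and second-order conditions, the guarantee for $K$ groups falls by an amount of exact order $v^{2/3}$, against at most $2v$ for a continuous score. In a stylized example close to their published moments, noise equal to 4% of the variance of reports suffices to remove every pessimist.

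## 1 Introduction

An employment service that wants to correct biased beliefs must first find out who holds them. Crépon, Frot and Gaillac (2026, CFG hereafter) propose an inexpensive way to do so. They observe a reported probability $\psi$ of finding a job and the outcome $Y$. They predict $\varepsilon=\psi-Y$ by machine learning, and cut the prediction into the $K$ groups whose average biases differ most. Their Proposition 5.1 shows that the cutting step is consistent. In French data they obtain four groups, with average biases of $-13$, $8$, $25$ and $39$ percentage points.

The report enters this procedure twice, as a predictor and as part of the variable being predicted. Someone who happens to answer too low will tend to be classified as a pessimist, and will then appear to be one. Sample splitting does not help, because both uses involve the same answer. The channel could be important. In CFG's Tables A.1 and C.4, reports have standard deviation $0.301$ and predict reemployment with slope $0.414$. A linear function of the report alone thus explains a variance of $(1-0.414)^2\,0.301^2\approx0.031$ in $\varepsilon$. Their best learner explains $0.033$, on a somewhat different sample (Table E.1).

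This paper determines how far a stratification can be pushed once reports may differ from beliefs. We assume that reporting noise has mean zero and is independent of the outcome, given the respondent's type. Its distribution may otherwise vary freely across people. We take the law of the data as known, so the limits we find apply to every learner and every sample size.

Our first contribution is a sharp bound at every noise level. Suppose that reemployment rates are nondecreasing in the report given covariates. Then, up to the convex order, the true conditional biases compatible with the data are described by explicit linear inequalities (Theorem 3.1). The proof builds least favorable populations in which each respondent gives at most two possible answers.

Our second contribution concerns noise of unrestricted size. Under the same assumption, the least dispersed distribution of true biases is that of the *decreasing* regression of $\varepsilon$ on the report. If the measured bias *increases* with the report, the data are therefore reproduced by a population in which people with the same covariates have the same bias. A related construction covers any number of survey answers, when their errors may be correlated (Proposition 3.2).

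Our third contribution is to solve the bound, still under monotone reemployment rates, in three cases of interest to an employment service. The score with the best guarantee is a regression with a capped slope (Proposition 4.1). The noise needed to remove all pessimists is the area under an observable curve (Proposition 4.2). Finally, in a regular model without covariates, we obtain the exact leading term of the loss in CFG's $K$-group criterion. It is of order $v^{2/3}$ in the noise variance $v$, so groups are more fragile than the score from which they are cut (Proposition 4.3).

**Organization of the paper.** Section 2 sets up the model. Section 3 gives the characterization, and Section 4 its implications and an example. Section 5 concludes. Proofs are in the appendices.

## Related literature

That random error can mimic miscalibration is well known; see Erev, Wallsten and Budescu (1994), who work with parametric error models. Hendren (2013) and Mueller, Spinnewijn and Topa (2021) use noisy reports to bound the dispersion of *objective* probabilities from below. The latter also estimate a statistical model of beliefs with elicitation error. Additional measurements can restore identification (Hu and Schennach, 2008; Gillen, Snowberg and Yariv, 2019). We instead bound the dispersion of the *difference* between belief and objective probability, using the whole joint law of one report and one outcome. We are not aware of earlier sharp bounds for this problem.

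The closest characterization is that of D'Haultfœuille, Gaillac and Maurel (2021). They show that rational expectations are compatible with given marginals of beliefs and outcomes exactly when a convex-order condition holds. For a binary outcome it reduces to equality of means. They also give a sufficient condition for robustness to classical errors. We use linked data and add independence between noise and outcome given the type. This yields further restrictions, and we show when they are exhaustive.

The tools come from majorization and information design. Chao and Wong (1992) realize majorization by positive semidefinite doubly stochastic matrices. The extreme points in Kleiner, Moldovanu and Strack (2021) can be mixed to produce beliefs with a prescribed monotone regression on the report. Pooling in pairs appears in Rayo and Segal (2010). Our construction must also produce objective probabilities that lie in $[0,1]$ and have a second prescribed regression. The least concave majorant and the taut string are classical (Robertson, Wright and Dykstra, 1988; Mammen and van de Geer, 1997).

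## 2 General setting

### 2.1 Reports, beliefs and outcomes

We observe error-free covariates $X\in\mathbb R^d$, a report $\psi\in[0,1]$ and an outcome $Y\in\{0,1\}$. Let
$$\varepsilon=\psi-Y,\qquad m=\mathbb E[Y\mid\psi,X],\qquad B=\mathbb E[\varepsilon\mid \psi,X]=\psi-m .$$
We call $B$ the measured bias.

A **rationalization** is a joint law of $(Z,X,\psi,Y)$ such that $(X,\psi,Y)$ has the observed law, $X$ is a function of the type $Z$, and $\psi$ and $Y$ are independent given $Z$. The belief, the objective probability and the true bias are
$$\psi^*=\mathbb E[\psi\mid Z],\qquad p=\mathbb E[Y\mid Z],\qquad \varepsilon^*=\psi^*-p .$$
The **noise variance** is $\mathbb E(\psi-\psi^*)^2$. CFG's interpretation of the data corresponds to noise variance zero.

All that a service can learn about a person's true bias from $(\psi,X)$ in the mean is
$$\Delta=\mathbb E[\varepsilon^*\mid\psi,X].$$
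Without noise, $\Delta=B$. With noise, $\Delta$ depends on the rationalization.

Our sharpness results use the following testable condition, which says that people who report higher chances do not have lower ones.

**Assumption M.** Given $X$, $m$ is a nondecreasing function of $\psi$.

### 2.2 The stratification criterion

Write $f\preceq g$ if $\mathbb E\varphi(f)\le\mathbb E\varphi(g)$ for all convex $\varphi$. It suffices to check Lipschitz $\varphi$. The largest between-group variance of $g$ attainable with at most $K$ groups is
$$\Lambda_K(g)=\sup_{c_1,\dots,c_K}\mathbb E\max_k\,(2c_kg-c_k^2)-(\mathbb Eg)^2 .$$
Up to the constant $(\mathbb Eg)^2$, this is the value of CFG's stratification problem. No $K$ groups formed from $(\psi,X)$ have a true between-group variance above $\Lambda_K(\Delta)$.

The functional $\Lambda_K$ is nondecreasing for $\preceq$. So are the variance, and the value of choosing among interventions whose payoffs are affine in the bias. We define the guaranteed heterogeneity
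$$\underline\Lambda_K(v)=\inf\{\Lambda_K(\Delta):\text{ rationalizations with noise variance at most }v\}.$$

**Ranks.** Let $U$ be the rank of $\psi$ given $X$, with ties broken by an independent uniform variable. Then $U$ is uniform on $[0,1]$ and independent of $X$, and $\psi=Q(U,X)$, where $Q$ is the conditional quantile function. We regard $m$, $B$ and $\Delta$ as functions of $(u,x)$ and often omit $x$. For a square-integrable $g(U,X)$, set
$$F_g(u)=\int_0^u(g-B)(s)\,ds,\qquad N(g)=\mathbb E[\psi\,(B-g)] .$$
If $F_g(1)=0$ almost surely, integration by parts gives
$$N(g)=\mathbb E\int_0^1F_g\,dQ. \tag{1}$$

## 3 Characterization of the guaranteed heterogeneity

### 3.1 A sharp bound at every noise level

Define the convex set
$$\mathcal R(v)=\{g:\ F_g\ge0\text{ on }[0,1]\text{ and }F_g(1)=0\text{ a.s.},\ \ N(g)\le v\}.$$

**Theorem 3.1.** *Let $v\ge0$.*

*(a) Every rationalization with noise variance at most $v$ has $\Delta\in\mathcal R(v)$.*

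*(b) Under Assumption M, for every $g\in\mathcal R(v)$ there is a rationalization with noise variance at most $v$ and $\Delta\preceq g$.*

*Hence, under Assumption M, any functional that is nondecreasing for $\preceq$ has the same infimum over these rationalizations as over $\mathcal R(v)$. In particular, for every $K$,*
$$\underline\Lambda_K(v)=\inf_{g\in\mathcal R(v)}\Lambda_K(g).$$

The quantity $F_\Delta(u)$ is the total amount by which the lowest fraction $u$ of reports understate beliefs. Part (a) says that this amount is nonnegative, and that the area under it is at most $v$. Part (b) says that no further implication of the model can improve the resulting bounds.

Assumption M cannot be dropped from (b). Let $\psi\in\{0,1\}$ with equal probabilities, and let $Y=1-\psi$. Conditional independence forces $\psi$ to be a function of $Z$, so $\Delta=\pm1$ in every rationalization. Yet $0\in\mathcal R(1/2)$.

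### 3.2 Noise of unrestricted size

For a variable $T$, the **decreasing regression** of $\varepsilon$ on $T$ is its least-squares projection on the functions of $(T,X)$ that are nonincreasing in $T$. Let $\beta_0$ be the decreasing regression of $\varepsilon$ on $\psi$.

We also allow a vector $S$ of survey answers that includes $\psi$. A rationalization of $S$ reproduces the law of $(X,S,Y)$ and makes $S$ independent of $Y$ given $Z$. The answers may be arbitrarily dependent given $Z$. Let $m_S=\mathbb E[Y\mid S,X]$.

**Proposition 3.2.**

*(a) Every rationalization satisfies $\beta_0\preceq\Delta\preceq\varepsilon^*$.*

*(b) Under Assumption M, some rationalization has $\varepsilon^*=\beta_0$ almost surely. If in addition $B$ is nondecreasing in $\psi$, then $\beta_0=\mathbb E[\varepsilon\mid X]$.*

*(c) Without Assumption M, some rationalization of $S$ has $\varepsilon^*$ equal to the decreasing regression of $\varepsilon$ on $m_S$. If $\mathbb E[\varepsilon\mid m_S,X]$ is nondecreasing in $m_S$, this is $\mathbb E[\varepsilon\mid X]$.*

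Differences in $\mathbb E[\varepsilon\mid X]$ are always genuine, since $\mathbb E[\varepsilon\mid X]=\mathbb E[\varepsilon^*\mid X]$. Part (b) shows that, when both $m$ and $B$ rise with the report, nothing more can be certified without a bound on the noise.

The last condition in (c) says that people with better prospects are also more optimistic. CFG suggest a pattern of this kind in their Section 5.2. Where it holds, further questions do not remove the problem unless something is known about their errors.

## 4 Implications for stratification

### 4.1 The score with the best guarantee

For $L\ge0$, let $\beta_L$ be $L\psi$ plus the decreasing regression of $\varepsilon-L\psi$ on $\psi$. This is the least-squares fit of $\varepsilon$ among functions whose slope in the report is at most $L$.

**Proposition 4.1.**

*(a) Let $f(\psi,X)$ be bounded, with $f-L\psi$ nonincreasing in $\psi$ for some $L\ge0$. Every rationalization with noise variance at most $v$ satisfies*
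$$\operatorname{Cov}(\varepsilon^*,f)\ge\operatorname{Cov}(\varepsilon,f)-Lv .$$

*(b) Under Assumption M, if $v\le N(\beta_0)$ there is $L\in[0,1]$ with $N(\beta_L)=v$. Take this $L$, or $L=0$ if $v>N(\beta_0)$. Every rationalization with noise variance at most $v$ satisfies $\operatorname{Cov}(\varepsilon^*,\beta_L)\ge\operatorname{Var}(\beta_L)$, and one of them has $\Delta=\beta_L$. Consequently,*
$$\min\operatorname{Var}(\Delta)=\operatorname{Var}(\beta_L)\ \ge\ \operatorname{Var}(B)-2v .$$

Thus $\beta_L$ always explains a variance of at least $\operatorname{Var}(\beta_L)$ in the true bias, and in one compatible population no score explains more.

Part (a) fits into the sample-splitting scheme of Chernozhukov et al. (2025), which CFG use. One trains any learner on $\varepsilon-L\psi$ under a decreasing constraint in $\psi$, adds $L\psi$ back, and subtracts $Lv$ from the covariance estimated on the held-out sample.

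### 4.2 When are the pessimists real?

Let $H(u)=\int_0^uB(s)\,ds$ be the cumulative measured bias. Let $R(u)=\max_{s\le u}H(s)-H(u)$ be its fall from its running maximum.

**Proposition 4.2.** *Under Assumption M, there is a rationalization with $\varepsilon^*\ge0$ almost surely and noise variance at most $v$ if and only if*
$$R(1,X)=0\ \text{ a.s.}\qquad\text{and}\qquad v\ge\mathbb E\int_0^1R\,dQ .$$

If either condition fails, the data prove that some job seekers are truly pessimistic. If both hold, no analysis of these data can prove it.

### 4.3 Groups are more fragile than scores

Suppose there are no covariates, and fix $K\ge2$. For cutoffs $0=t_0\le t_1\le\dots\le t_K=1$, CFG's objective is
$$J(t)=\sum_{k=1}^K\frac{(H(t_k)-H(t_{k-1}))^2}{t_k-t_{k-1}},$$
where empty groups contribute zero.

**Proposition 4.3.** *Assume: (i) Assumption M holds; (ii) $Q$ and $B$ are continuously differentiable functions of $u\in[0,1]$, with $Q'>0$ and $B'\ge0$; (iii) $J$ has a unique maximizer $t^*$, which is interior and has negative definite Hessian $-2\Omega$.*

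*Let $\eta_k$ be the difference between the mean measured biases of groups $k+1$ and $k$ at $t^*$, and let*
$$C=\min\{w^\top\Omega w:\ w_k\ge\eta_k/Q'(t_k^*),\ k=1,\dots,K-1\}.$$
*Then $C>0$ and, as $v\to0$,*
$$\Lambda_K(B)-\underline\Lambda_K(v)=(1+o(1))\Big(\frac{9\,C\,v^2}{4}\Big)^{1/3}.$$

The loss has order $v^{2/3}$, whereas a continuous score loses at most $2v$. The reason is that noise can concentrate near the cutoffs. Blurring a window of width $h$ uses noise variance of order $h^3$ and lowers the criterion by order $h^2$. The formula already allows the service to choose new cutoffs with full knowledge of the noise.

### 4.4 An example

CFG's three-month reports have quartiles $0.25$, $0.50$ and $0.75$. Their regression slope is $0.414$, and their group averages imply a mean bias of about $0.19$. We therefore take no covariates, $\psi$ uniform on $[0,1]$, and
$$m=0.12+0.4\,\psi,\qquad B=0.6\,(\psi-0.2).$$
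The mean bias is $0.18$ and $\operatorname{Var}(B)=0.03$. With unlimited data, CFG's procedure returns four equal groups with biases of $-4.5$, $10.5$, $25.5$ and $40.5$ points. Two other populations generate exactly the same data.

**No pessimists.** People who report more than $0.4$ report exactly and have $p=m$. Among the rest, 40% report exactly and are rational. The other 60% correctly believe that their chance is $0.2$, and report a uniform draw from $[0,0.4]$.

The noise variance is $0.0032$. This is a standard deviation of 5.7 points, or 3.84% of the variance of reports. It is the minimum possible by Proposition 4.2, since $R(u)=(0.12u-0.3u^2)_+$ has area $0.0032$.

**No heterogeneity.** There are five types:

| Share | 2/15 | 3/10 | 2/15 | 3/10 | 2/15 |
|---|---|---|---|---|---|
| Belief $\psi^*$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 |
| Law of the report | Beta(1,3) | Beta(1,2) | Beta(2,2) | Beta(2,1) | Beta(3,1) |

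Every type has $p=\psi^*-0.18$. The reports mix to the uniform law, and $\mathbb E[\psi^*\mid\psi]=0.3+0.4\psi$, so $m$ is as required. Everyone has the same bias, although the procedure finds groups 45 points apart. This population needs much more noise, namely $v=0.05$.

In between, Proposition 4.1 gives $\min\operatorname{Var}(\Delta)=(0.6-12v)_+^2/12$. The guaranteed variance is halved when noise accounts for about 18% of the variance of reports.

## 5 Conclusion

With unbiased noise and monotone reemployment rates, Theorem 3.1 gives the exact limit of what a stratification based on one expectation can certify. Improving on it requires more information about the noise. One source is a second unbiased report $\psi'$ that is independent of $\psi$ given the type. Then $\mathbb E[\psi'-Y\mid\psi,X]=\Delta$, so CFG's method applies with $\psi'-Y$ as the outcome.

We do not claim that CFG's pessimists are spurious. We have not used their microdata or tested Assumption M. Our example omits covariates, and its lowest group is less pessimistic than theirs. Their evidence on other beliefs and on search behavior is not part of the example. The model also uses the outcome at one horizon and excludes systematically distorted reports. Finally, when Assumption M fails our lower bounds remain valid, but they need not be sharp.

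## Appendix A. Two lemmas

**Lemma A.1.** *In any rationalization, $\mathbb E[h(U,X)(\Delta-B)]\ge0$ for every bounded $h$ that is nonincreasing in $u$. Moreover, $N(\Delta)$ equals the noise variance.*

*Proof.* Break ties in $U$ independently of all other variables. Then $\Delta-B=\mathbb E[\varepsilon^*-\varepsilon\mid U,X]$, so
$$\mathbb E[h(\Delta-B)]=\mathbb E[h\,(\psi^*-\psi)]+\mathbb E[h\,(Y-p)].$$
The last term vanishes because $Y$ is independent of $(U,X)$ given $Z$. The first term on the right equals $-\mathbb E\operatorname{Cov}(h,\psi\mid Z)$. Given $Z$, the covariates are fixed, and $h$ and $\psi=Q(U,X)$ are oppositely monotone functions of $U$. Their covariance is therefore nonpositive.

The same decomposition with $\psi$ in place of $h$ gives $N(\Delta)=\mathbb E[\psi(\psi-\psi^*)]=\mathbb E(\psi-\psi^*)^2$. $\square$

The next lemma is the main construction. The function $q$ in it need not be monotone.

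**Lemma A.2.** *Let $U$ be uniform and independent of $X$. Let $q(u,x)$ and $m(u,x)$ take values in $[0,1]$, with $m$ nondecreasing in $u$, and put $B=q-m$. Let $g$ be square-integrable, with $F_g\ge0$ and $F_g(1)=0$. Suppose that, after removing a null set of $(u,x)$,*
$$g(u)\le g(u')\quad\text{whenever }u<u'\text{ and }F_g>0\text{ on }[u,u']. \tag{2}$$
*Then one can generate from $(U,X)$ and independent randomization a type $Z$, containing $X$, and a probability $p(Z)\in[0,1]$ such that, with $z=\mathbb E[q(U,X)\mid Z]$,*
$$\mathbb E[p\mid U,X]=m,\qquad\mathbb E[z-p\mid U,X]=g .$$
*If (2) always holds with equality, then $z-p=g(U,X)$ almost surely.*

*Proof.* Fix $x$. All the formulas below are jointly measurable in $x$. Put $r=g+m$ and $e=g-B=r-q$.

**Step 1: Matching ranks.** Let $A_\pm(u)=\int_0^ue_\pm$, where $e_\pm$ are the positive and negative parts of $e$. Then $A_+-A_-=F_g\ge0$, and $A_+(1)=A_-(1)=:T$.

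For all but countably many $t\in(0,T)$, there are unique points $u_0(t)$ and $u_1(t)$ with $A_+(u_0)=t=A_-(u_1)$. Up to null sets, $u_0$ and $u_1$ are bijections from $(0,T)$ onto $\{e>0\}$ and $\{e<0\}$, and $dt=|e|\,du$. In particular, for almost every $t$ they avoid the null set removed in (2).

Since $A_+\ge A_-$, we have $u_0\le u_1$. They are distinct because $e$ has opposite signs at them. On $[u_0,u_1]$ we have $A_+\ge t\ge A_-$, with at least one inequality strict, so $F_g>0$ there. Using subscripts for values at $u_0$ and $u_1$, we obtain
$$m_0\le m_1,\qquad g_0\le g_1,\qquad q_0<r_0\le r_1<q_1. \tag{3}$$

**Step 2: Types and beliefs.** Define
$$(z_t,p_t)=\begin{cases}(r_0,m_0)&\text{if }g_0>0,\\ (r_1,m_1)&\text{if }g_0\le0.\end{cases}$$
For $u\in\{u_0(t),u_1(t)\}$, let $w(u)=e(u)/(z_t-q(u))$. By (3), $w(u)\in(0,1]$. Let $w(u)=0$ where $e(u)=0$.

Given $U=u$, assign the *paired type* $(x,t)$ with probability $w(u)$, and otherwise the *single type* $(x,u)$. The two kinds of type carry different labels.

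A single type has $z=q(u)$. The paired type $t$ receives mass $dt/(z_t-q_0)$ from $u_0$ and mass $dt/(q_1-z_t)$ from $u_1$. The mean of $q$ under these weights is $z_t$, so $z=z_t$. Hence
$$\mathbb E[z\mid U=u]=q+w\,(z_t-q)=q+e=r .$$

**Step 3: Objective probabilities.** Give the paired type the probability $p_t\in[0,1]$. If $e(u)=0$, give the single type the probability $m(u)$. If $w(u)=1$, there is no single type. In that case $z_t=r(u)$, and (3) then implies $p_t=m(u)$. In both cases $\mathbb E[p\mid U=u]=m(u)$.

Now let $0<w(u)<1$. Then $z_t\ne r(u)$, so $(z_t,p_t)$ are the values at the partner of $u$, and $r_0<r_1$. By (3),
$$\theta:=\frac{p_t-m(u)}{z_t-r(u)}=\frac{m_1-m_0}{r_1-r_0}\in[0,1].$$
Give the single type the probability $p=m-\theta e$. Since $w\,(z_t-r)=(1-w)\,e$,
$$w\,(p_t-m)+(1-w)(p-m)=\theta\,[\,w\,(z_t-r)-(1-w)\,e\,]=0 .$$
So $\mathbb E[p\mid U=u]=m(u)$ here too.

It remains to check that $p\in[0,1]$. It lies between $m$ and $m-e=q-g$.

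- If $u=u_0$, the partner's values were used, so $g_0\le0$. Also $e>0$. Hence $0\le q-g\le p\le m$.
- If $u=u_1$, the partner's values were used, so $g_1\ge g_0>0$. Also $e<0$. Hence $m\le p\le q-g\le1$.

**Step 4: Conclusion.** Steps 2 and 3 give $\mathbb E[z-p\mid U,X]=r-m=g$.

Suppose that $g_0=g_1$ for almost every $t$. A paired type has $z-p=g_0=g_1$. A single type has $\theta=1$ or $e=0$, so $z-p=q-m+e=g$. $\square$

**From the lemma to a rationalization.** Take $q=Q$, and draw $Y$ as a Bernoulli variable with mean $p(Z)$, independently of $U$ given $Z$. Since $\mathbb E[Y\mid U,X]=m$, the observed law is reproduced. We obtain a rationalization with $\psi^*=z$ and $\Delta=\mathbb E[g\mid\psi,X]$. By Lemma A.1, its noise variance is $N(\Delta)=N(g)$.

## Appendix B. Proof of Theorem 3.1

**Step 1: Necessity.** Apply Lemma A.1 with $h=\mathbf 1\{U\le u,\,X\in A\}$ and with $h=\pm\mathbf 1\{X\in A\}$, for rational $u$ and measurable $A$. Since $F_\Delta$ is continuous in $u$, this proves (a).

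**Step 2: Reduction to a function satisfying (2).** Let $\bar g\in\mathcal R(v)$. The set $\{g\in\mathcal R(v):g\preceq\bar g\}$ is nonempty, convex and closed in $L^2$. Let $g$ be its element of smallest norm. We show that $g$ satisfies (2).

Fix rationals $s_1<s_2<s_3$ in $[0,1]$ and rationals $a<b$. For each $x$, let
$$E_1=\{u\in(s_1,s_2):g>b\},\qquad E_2=\{u\in(s_2,s_3):g<a\},$$
$$\tau=\min\Big\{\min_{[s_1,s_3]}F_g,\ \tfrac{b-a}2|E_1|,\ \tfrac{b-a}2|E_2|\Big\}.$$
Where $\tau>0$, let $\tilde g=g-\tau\mathbf 1_{E_1}/|E_1|+\tau\mathbf 1_{E_2}/|E_2|$. Elsewhere let $\tilde g=g$.

The difference $F_g-F_{\tilde g}$ lies in $[0,\tau]$ and vanishes outside $[s_1,s_3]$. So $F_{\tilde g}\ge0$ and $F_{\tilde g}(1)=0$. By (1), $N(\tilde g)\le N(g)$. Thus $\tilde g\in\mathcal R(v)$.

Every modified value moves toward $(a+b)/2$ without crossing it. Let $\varphi$ be convex, with subgradient $\sigma$ at that point. Then $\varphi(\tilde g)-\varphi(g)\le\sigma(\tilde g-g)$ pointwise, and the right side has mean zero. Hence $\tilde g\preceq g$. For $\varphi(y)=y^2$ the pointwise inequality is strict wherever $\tilde g\neq g$. Minimality of $g$ therefore forces $\tau=0$ almost surely, for all the countably many choices of rationals.

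For each $x$, remove all those sets $E_1$ and $E_2$ that are Lebesgue null. Suppose that two remaining points $u<u'$ violate (2). Choose rationals with $s_1<u<s_2<u'<s_3$, with $F_g>0$ on $[s_1,s_3]$, and with $g(u')<a<b<g(u)$. Then $u\in E_1$ and $u'\in E_2$. Since $\tau=0$, one of these sets is null and has been removed, a contradiction.

**Step 3: Conclusion.** Under Assumption M, Lemma A.2 applies to $g$. It gives a rationalization with noise variance $N(g)\le v$. By Jensen's inequality, $\Delta=\mathbb E[g\mid\psi,X]\preceq g\preceq\bar g$. This proves (b). The last assertions follow from (a) and (b). $\square$

## Appendix C. Proofs of Propositions 3.2, 4.1 and 4.2

We use the standard description of a decreasing regression. Let $U$ be the conditional rank of $T$, let $\xi$ be bounded, and put $G(u)=\int_0^u\mathbb E[\xi\mid U=s,X]\,ds$. Let $\hat G$ be the least concave majorant of $G$. The decreasing regression $\beta$ of $\xi$ on $T$ is $\hat G'$.

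We have $\hat G\ge G$, with equality at $0$ and $1$. The function $\beta$ is bounded. It is constant on each component of $\{\hat G>G\}$, and equals $G'$ almost everywhere outside that set. It follows that, for every bounded measurable $\phi$,
$$\mathbb E[\phi(\beta)(\xi-\beta)]=0. \tag{4}$$
If $G$ is convex, then $\hat G$ is its chord and $\beta=\mathbb E[\xi\mid X]$.

**Proof of Proposition 3.2.** (a) Let $\varphi$ be convex and Lipschitz, with right derivative $\varphi'$. The function $h=\varphi'(\beta_0)$ is bounded and nonincreasing in $u$. By convexity, (4) and Lemma A.1,
$$\mathbb E\varphi(\Delta)-\mathbb E\varphi(\beta_0)\ge\mathbb E[h(\Delta-\beta_0)]=\mathbb E[h(\Delta-B)]\ge0 .$$
Jensen's inequality gives $\Delta\preceq\varepsilon^*$.

(b) For $g=\beta_0$ we have $F_g=\hat G-G$, so (2) holds with equality. Lemma A.2 gives $\varepsilon^*=\beta_0$. If $B$ is nondecreasing, then $G$ is convex.

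(c) Let $U$ now be the conditional rank of $m_S$. Put $q=\mathbb E[\psi\mid U,X]$, and let $m$ be the conditional quantile function of $m_S$. Then $m$ is nondecreasing, and $q-m=\mathbb E[\varepsilon\mid U,X]$. As in (b), Lemma A.2 applies with equality in (2) when $g$ is the decreasing regression of $\varepsilon$ on $m_S$.

Keep the observed law of $(S,X,U)$. Generate $Z$ from $(U,X)$, and generate $Y$ from $p(Z)$. Then $S$ and $Y$ are independent given $Z$, and $\mathbb E[\psi\mid Z]=\mathbb E[q\mid Z]=z$. Moreover, $\mathbb E[Y\mid S,X,U]=m(U,X)=m_S$, so the observed law is reproduced. The last claim is again the case of convex $G$. $\square$

**Proof of Proposition 4.1.** (a) Put $h=f-L\psi$. By Lemma A.1,
$$\mathbb E[f(\varepsilon^*-\varepsilon)]=\mathbb E[h(\Delta-B)]-L\,N(\Delta)\ge-Lv .$$
Since $\mathbb E\varepsilon^*=\mathbb E\varepsilon$, this is the claim.

(b) Projection on a closed convex set is continuous, so $L\mapsto N(\beta_L)$ is continuous. Under Assumption M, $B-\psi=-m$ is nonincreasing. Hence $\beta_1=B$ and $N(\beta_1)=0$, and the required $L$ exists.

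Apply (4) to $\xi=\varepsilon-L\psi$. It gives $\mathbb E\beta_L=\mathbb E\varepsilon$ and $\mathbb E[(\beta_L-L\psi)(\varepsilon-\beta_L)]=0$. Therefore
$$\operatorname{Cov}(\varepsilon,\beta_L)=\operatorname{Var}(\beta_L)+L\,N(\beta_L).$$
Our choice of $L$ ensures that $L\,N(\beta_L)=Lv$. Part (a) now gives $\operatorname{Cov}(\Delta,\beta_L)=\operatorname{Cov}(\varepsilon^*,\beta_L)\ge\operatorname{Var}(\beta_L)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(\Delta)\ge\operatorname{Var}(\beta_L)$.

For attainment, note that $F_{\beta_L}=\hat G-G$ for this $\xi$. On each component of $\{F_{\beta_L}>0\}$, $\beta_L$ equals $LQ$ plus a constant, so (2) holds. Lemma A.2 gives $\Delta=\beta_L$, with noise variance $N(\beta_L)\le v$.

Finally, apply (a) with $f=B$ and $L=1$. In every rationalization with noise variance at most $v$,
$$\operatorname{Var}(\Delta)\ge2\operatorname{Cov}(\Delta,B)-\operatorname{Var}(B)\ge\operatorname{Var}(B)-2v .\qquad\square$$

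**Proof of Proposition 4.2.** If $\varepsilon^*\ge0$, then $\Delta\ge0$. For $s\le u$, Theorem 3.1(a) gives
$$F_\Delta(u)=F_\Delta(s)+\int_s^u\Delta+H(s)-H(u)\ge H(s)-H(u).$$
Hence $F_\Delta\ge R\ge0$. It follows that $R(1)=0$. By (1) and Lemma A.1, the noise variance is at least $\mathbb E\int R\,dQ$.

Conversely, suppose that $R(1)=0$. Let $g$ be the derivative of the nondecreasing Lipschitz function $u\mapsto\max_{s\le u}H(s)$. Then $g\ge0$ and $F_g=R$. Also $g=0$ on $\{R>0\}$, so (2) holds with equality. Lemma A.2 gives $\varepsilon^*=g\ge0$, with noise variance $\mathbb E\int R\,dQ$. $\square$

## Appendix D. Proof of Proposition 4.3

By Theorem 3.1, it suffices to minimize $\Lambda_K(g)$ over $g\in\mathcal R(v)$. Let $J_g$ be defined like $J$, with $H+F_g$ in place of $H$. Then $\Lambda_K(g)+(\mathbb E\varepsilon)^2\ge\max_tJ_g(t)$. Equality holds when $g$ is nondecreasing, because optimal groups are then intervals. Write $J^*=J(t^*)$.

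**Step 1: Expansions.** Let $\ell_k=t_k-t_{k-1}$. Let $\gamma_k(t)$ be the mean of $B$ in group $k$, and put $\eta_k(t)=\gamma_{k+1}(t)-\gamma_k(t)$. Expanding the squares and summing by parts gives, for interior $t$,
$$J_g(t)=J(t)-2\sum_{k<K}\eta_k(t)F_g(t_k)+\sum_{k\le K}\frac{(F_g(t_k)-F_g(t_{k-1}))^2}{\ell_k}. \tag{5}$$

At $t^*$ we have $\eta_k>0$. Otherwise $B$ would be constant on two adjacent groups, and the maximizer would not be unique. Since
$$\partial J/\partial t_k=\eta_k(t)\,\big(\gamma_k+\gamma_{k+1}-2B(t_k)\big),$$
the value $B(t_k^*)$ is the midpoint of $\gamma_k$ and $\gamma_{k+1}$. Differentiating once more shows that $\Omega$ is tridiagonal, with
$$\Omega_{kk}=\eta_kB'(t_k^*)-\frac{\eta_k^2}4\Big(\frac1{\ell_k}+\frac1{\ell_{k+1}}\Big),\qquad\Omega_{k,k+1}=-\frac{\eta_k\eta_{k+1}}{4\ell_{k+1}}<0 .$$

Let $w$ attain $C$. Its coordinates are positive, so $C>0$. Put $\nu_k=(\Omega w)_k/w_k$. The first-order conditions give $\nu_k\ge0$, with $Q'(t_k^*)\,w_k=\eta_k$ whenever $\nu_k>0$. Moreover,
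$$\sum_k\nu_kw_k^2=C,\qquad \nu_k\le\Omega_{kk}<\eta_kB'(t^*_k).$$
Finally, for every vector $y$,
$$y^\top\Omega y-\sum_k\nu_ky_k^2=\sum_k|\Omega_{k,k+1}|\,w_kw_{k+1}\Big(\frac{y_k}{w_k}-\frac{y_{k+1}}{w_{k+1}}\Big)^2\ge0. \tag{6}$$

**Step 2: The loss is no larger than claimed.** Let $g\in\mathcal R(v)$. Average (5) over $t=t^*+sw$, with $s$ uniform on $[-h,h]$, and drop its last term, which is nonnegative.

The average of $J(t)$ is $J^*-(1+o(1))\,Ch^2/3$ as $h\to0$. For small $h$, the windows $W_k=[t_k^*-hw_k,\ t_k^*+hw_k]$ are disjoint. Since $F_g\ge0$ and $\eta_k/w_k\le Q'(t_k^*)$, the average of $2\sum_k\eta_k(t)F_g(t_k)$ is at most
$$(1+o(1))\sum_k\frac{\eta_k}{hw_k}\int_{W_k}F_g\,du\ \le\ \frac{1+o(1)}h\int_0^1F_g\,dQ\ \le\ (1+o(1))\,\frac vh .$$
These estimates are uniform in $g$. Choosing $h^3=3v/(2C)$ gives
$$\max_tJ_g(t)\ge J^*-(1+o(1))\Big(\frac{Ch^2}{3}+\frac vh\Big)=J^*-(1+o(1))\Big(\frac{9Cv^2}4\Big)^{1/3}.$$

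**Step 3: The loss is attained.** Define
$$F(u)=\sum_k\frac{\nu_k}{2\eta_k}\big(h^2w_k^2-(u-t_k^*)^2\big)_+,\qquad g=B+F' .$$
For small $h$ we have $F_g=F\ge0$ and $F(1)=0$. By (1) and the first-order conditions,
$$N(g)=(1+o(1))\sum_kQ'(t_k^*)\,\frac{\nu_k}{2\eta_k}\cdot\frac43\,h^3w_k^3=(1+o(1))\,\frac23\,Ch^3 .$$
Choose $h$ so that $N(g)=v$.

Inside $W_k$, the slope of $g$ is $B'-\nu_k/\eta_k$, which is positive for small $h$. At both ends of $W_k$, any jump of $g$ is upward. Hence $g$ is nondecreasing, and $\Lambda_K(g)+(\mathbb E\varepsilon)^2=\max_tJ_g(t)$.

Since $\|g-B\|_\infty=O(h)$, $J_g$ converges uniformly to $J$. By uniqueness of $t^*$, any maximizer $t^*+y$ of $J_g$ satisfies $y\to0$. The last term of (5) is then $O(h^4)$. Using (5) and (6),
$$\begin{aligned}J_g(t^*+y)&\le J^*-(1-o(1))\sum_k\nu_k\big[y_k^2+(h^2w_k^2-y_k^2)_+\big]+O(h^4)\\&\le J^*-(1-o(1))\,Ch^2 .\end{aligned}$$

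**Step 4: Conclusion.** In Step 3, $Ch^2=(1+o(1))(9Cv^2/4)^{1/3}$, which matches the bound of Step 2. $\square$
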